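# Paying for Data with Money and Models: A Geometric-Mean Law for Truthful Collaborative Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much cash collaborative machine learning needs when parties are rewarded with both money and the trained model, and their costs of contributing data are private. Suppose that each of $n$ parties values the optimal model at $V$, and that cash $\Lambda$ would suffice to train it if costs were known. We take a public monotone value function whose leave-one-out contributions near the optimum sum to at most $\kappa$ times its value ($\kappa=1$ covers all submodular functions).

We give a deterministic, truthful and individually rational scheme that reaches performance above $V-L/n$ with any subsidy $L$ satisfying $\sqrt{2\kappa nV\Lambda}<L\le nV$. The bound is optimal, including its constant, for small $\Lambda/(nV)$ and large $n$. With slightly less cash, no deterministic truthful scheme guarantees any fixed fraction of $V$. For additive values, randomization and Bayesian incentives do not reduce the cash needed to approach $V$.

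For submodular values, $\sqrt2$ times as much cash suffices for either of two further schemes. One posts Shapley-based offers and trains only $n$ models. The other needs no performance target and competes with the best full-information outcome. The latter guarantee extends to monotone values under a global bound $\kappa$, at an extra factor of $O(\sqrt{\log n})$.

## 1 Introduction

Parties that pool their data can train a better machine learning (ML) model than any of them could alone. Contributing is costly, however, so a mediator must reward them. It can hand out monetary payoffs [16], or models of different performance [9, 17]. Cash is scarce, whereas a model can be copied for free. The work of Nguyen, Low and Jaillet [15] combines the two rewards and shows how to trade one for the other in a Shapley-fair way under budget constraints.

That work assumes that the parties have already joined. Yet the purpose of a reward is to make them join, and only a party knows what joining costs it. With a single kind of reward, private costs are well understood.

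- With model rewards alone, a mechanism in the style of [11] is truthful and loses nothing (Remark 2.1).
- With money alone, budget-feasible mechanisms achieve a constant fraction of the optimal submodular value using the same budget [19]. See [1, 3, 6, 14] for later developments.

One might expect the combination to lie between these cases. It does not, because the mediator now pays with the very thing it is buying. Losing a few expensive parties degrades the model, which reduces the reward of every remaining party.

We therefore ask: *how much cash does a truthful scheme need when the model is part of the payment?* Up to a constant that we determine, the worst-case answer is the geometric mean of the full-information payoffs $\Lambda$ and the total model reward $nV$. Our contributions are as follows.

- For monotone value functions of elasticity at most $\kappa$ (Sec. 2), a subsidy above $\sqrt{2\kappa nV\Lambda}$, and at most $nV$, suffices to come within the per-party subsidy of a target $V$ (Sec. 3.1).
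- For submodular value functions, $2\sqrt{nV\Lambda}$ suffices with posted offers. These offers fix the free parameter in a family of fair payoffs from [15] (Sec. 3.2).
- For every $\kappa>0$, the first bound is asymptotically exact for deterministic schemes. For additive values it is also exact for randomized Bayesian schemes that approach $V$. In particular, no constant multiple of $\Lambda$ guarantees a constant fraction of the performance (Sec. 4).
- The target can be dispensed with. For submodular values, $2\sqrt{n\,v(N)\Lambda}$ suffices to compete with the best full-information outcome. For other monotone values we lose a factor of $O(\sqrt{\log n})$ (Sec. 5).

To our knowledge, no worst-case guarantee was previously known for this combination of rewards. The works of [7, 9, 10] elicit costly contributions through access to data, a model or a shared good, without money. The works of [4, 8] buy data for statistical estimation with money. The work of [18] studies whether the submitted data are genuine, which we take for granted.

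We borrow several tools: threshold rewards [13], bounding thresholds by marginal contributions [3, 14], posted prices [2, 19], greedy selection by value minus cost [5], and composing monotone rules [12]. The new ingredients are a convex score that divides cash between two uses, and a way to choose the model's level without inflating the thresholds.

## 2 Problem Formulation

Let $N$ be a set of $n$ parties. A public monotone value function $v$, with $v(\emptyset)=0<v(N)$, gives the performance $v(S)$ of the model trained on the data of $S\subseteq N$. As in [15], performance is measured in money at a common exchange rate, and the mediator can degrade a model to any lower value. Write $\Delta_v(i|A)\triangleq v(A\cup i)-v(A)$, and let $\varphi_i(v)$ be the Shapley value.

Party $i$ has a private cost $c_i\ge0$, which includes everything it gives up by joining. An *allocation scheme* maps reported costs to a set $S$ of contributors, model rewards $r_i$ and payoffs $p_i$. The utility of party $i$ is $r_i+p_i-c_i\mathbb 1_{i\in S}$. We require three properties.

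**Feasibility.** $0\le r_i\le v(S)$ for all $i$.

**Individual rationality.** A party that reports its true cost has nonnegative utility.

**Truthfulness.** Reporting the true cost maximizes a party's utility, whatever the others report.

We call a scheme with all three properties *valid*. The *cash* of an outcome is $\sum_i p_i^+$, where $x^+\triangleq\max(x,0)$. If the parties have budgets $b_i$ and there is an outside subsidy $\beta$, then $p_i\ge-b_i$ and $\sum_ip_i\le\beta$. The cash is then at most $\beta+\sum_ib_i$. Our schemes never charge a party, so their cash is a subsidy. Our lower bounds apply wherever the cash comes from.

**Full-information benchmarks.** Define

$$C_V(T)\triangleq\sum_{i\in T}(c_i-V)^+ .$$

A feasible, individually rational outcome with contributors $T$ uses cash at least $C_{v(T)}(T)$, and this amount suffices. Let

$$\Lambda_c(V)\triangleq\min\{C_V(T):v(T)\ge V\},\qquad \mathrm{OPT}_c(\Lambda)\triangleq\max\{v(T):C_{v(T)}(T)\le\Lambda\}.$$

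Thus $\Lambda_c(v(N))$ is the least cash with which the optimal model can be trained when costs are known. Likewise, $\mathrm{OPT}_c(\Lambda)$ is the best performance that cash $\Lambda$ can buy when costs are known.

**Elasticity.** We say that $v$ has *elasticity at most $\kappa$ above $y$*, for $\kappa>0$, if

$$\sum_{i\in S}\big(v(S)-v(S\setminus i)\big)\le\kappa\, v(S)\quad\text{whenever }v(S)>y. \tag{1}$$

Submodular and fractionally subadditive functions satisfy (1) with $\kappa=1$, and every monotone function satisfies it with $\kappa=n$. A learning curve that has flattened has small elasticity near its top.

**Remark 2.1 (No cash).** The sets $S$ with $c_i\le v(S)$ for all $i\in S$ are closed under union. Select the largest one and give its members the model. A member cannot change this set while remaining in it, so the scheme is valid. It achieves $\mathrm{OPT}_c(0)$ with no cash.

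## 3 Allocation Schemes with a Performance Target

Fix a target $V$, for example $V=v(N)$, and let $\bar v\triangleq\min(v,V)$. Suppose that we promise each contributor a reward of $V$, plus a premium of $\mu$ per unit of marginal contribution. Cash is then needed for two purposes.

- Inexpensive parties can claim the premium too. For submodular $v$, it costs up to $\mu V$ in total.
- Parties for whom the premium is too small stay out, and the model falls short of $V$ by up to $\Lambda/\mu$. Making up this shortfall for everybody costs up to $n\Lambda/\mu$.

The sum is minimized at $2\sqrt{nV\Lambda}$. To reach the optimal constant, the premium must adapt to the shortfall.

### 3.1 A Scheme with Asymptotically Optimal Cash

Given cash $L>0$ and a tolerance $0<h\le\min(V,L/n)$, define on $[0,V]$

$$g(y)\triangleq\begin{cases}\dfrac{L-n(V-y)}{\kappa V}&\text{if }y>V-h,\\[2mm]0&\text{otherwise,}\end{cases}\qquad G(y)\triangleq\int_0^yg(u)\,du .$$

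The numerator of $g(y)$ is the cash that remains after compensating all parties for a model of value $y$. The scheme selects

$$S\in\arg\max_{T\subseteq N}\ \big\{G(\bar v(T))-C_V(T)\big\}. \tag{2}$$

Ties are broken by a fixed order in which $\emptyset$ comes first. Each contributor receives its *threshold reward*, namely the supremum of the costs at which it would be selected. This reward is paid with the model as far as possible and with cash for the rest (App. A).

**Theorem 3.1.** *Let $v$ be monotone with elasticity at most $\kappa$ above $V-h$. The scheme (2) is deterministic and valid, and it uses cash at most $L$ on every cost profile. It achieves $v(S)>V-h$ whenever*

$$\kappa V\Lambda_c(V)<h\,(L-nh/2).$$

*In particular, if $L\le nV$ and $h=L/n$, then*

$$L>\sqrt{2\kappa\,nV\,\Lambda_c(V)}\quad\Longrightarrow\quad v(S)>V-L/n .$$

The proof is in App. B. The scheme requires no prior on the costs and no assumption that parties are small. Solving (2) may take exponential time.

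### 3.2 Posted Offers Based on the Shapley Value

Let $v$ be monotone and submodular, and let $0<L\le2nV$. Set $h\triangleq L/(2n)$ and $\mu\triangleq L/(2V)$. Visit the parties in an order that does not depend on their reports. If $A$ is the set of parties that have accepted so far, offer party $i$ the contract

$$r_i=V-h,\qquad p_i=h+\mu\,\Delta_{\bar v}(i|A). \tag{3}$$

At the end, execute the accepted contracts if $v(A)\ge V-h$. Otherwise cancel all of them.

**Theorem 3.2.** *For monotone submodular $v$ and every order, this scheme is valid, evaluates $v$ at most $n$ times, and uses cash at most $L$. If $L\ge2\sqrt{nV\Lambda_c(V)}$, it achieves $v(S)\ge V-L/(2n)$.*

*If $V=v(N)$ and the order is uniformly random, the expected payoff offered to party $i$ is at least*

$$\frac{L}{2n}+\frac{L}{2v(N)}\,\varphi_i(v), \tag{4}$$

*with equality if all offers are accepted in every order.*

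The proof is in App. C.

**Remark 3.3.** Remark 3.6 of [15] derives the family of fair payoffs $\alpha\varphi_i(v)-\frac\alpha nv(N)+\frac\beta n$. Expression (4) is its member with $\beta=L$ and $\alpha=L/(2v(N))$. Half of the subsidy is shared equally and half by Shapley value. By Sec. 4, this split needs asymptotically at most $\sqrt2$ times the worst-case cash of any valid scheme.

**Remark 3.4.** Theorem 3.2 also holds when party $i$ has a private exchange rate $\nu_i\in[0,1]$, so that a model of value $r$ is worth $\nu_ir$ to it. In that case $\Lambda_c(V)$ is defined using $(c_i-\nu_iV)^+$.

## 4 Necessity of the Geometric Mean

Consider the learning curve $v_\kappa(S)\triangleq(|S|/n)^\kappa$, so that $V=v_\kappa(N)=1$. It is submodular for $\kappa\le1$ and additive for $\kappa=1$.

Fix $\eta\in(0,1)$ and a small $b>0$, and let $t\triangleq(1-\eta/2)\sqrt{2\kappa b}$. Draw independent costs $c_i=1-b+e_i$, where

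$$\Pr[e_i>u]=\frac{t-u}{\kappa}\quad\text{for }0\le u\le t, \tag{5}$$

and the remaining probability is at $e_i=0$.

Call a profile *affordable* if $\sum_ie_i\le nb$. Since $\mathbb E[e_i]=t^2/(2\kappa)<b$, the probability of this event tends to $1$ as $n\to\infty$. On an affordable profile, $\Lambda_c(1)\le nb$.

Moreover, with known costs, parties with budgets $b$ can finance the optimal model among themselves. The payoffs $p_i=e_i-\frac1n\sum_je_j$ sum to zero, are at least $-b$, and are individually rational when everybody receives the optimal model.

**Theorem 4.1.**

*(a) Fix $\kappa>0$ and $\rho,\eta\in(0,1)$. Let $b$ be sufficiently small, and then let $n$ be sufficiently large. No deterministic valid scheme for $v_\kappa$ with cash at most $(1-\eta)\,n\sqrt{2\kappa b}$ achieves $v_\kappa(S)\ge\rho$ on all affordable profiles.*

*(b) Let $\kappa=1$ and $b<t<1$. Consider any feasible randomized scheme that is Bayesian incentive compatible and interim individually rational under (5). If its expected cash is at most $L$, then*

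$$\mathbb E[v_1(S)]\le\frac{L/n+\frac12\sqrt{t/n}}{(1-t)(t-b)} .$$

The proof is in App. D. Part (b) shows that expected performance close to $1$ requires expected cash close to $n\sqrt{2b}$. Part (a) and Theorem 3.1 together locate a threshold.

**Corollary 4.2.** *Fix $\kappa>0$ and $\rho\in(0,1)$. Let $L^*(n,b)$ be the infimum of the cash with which a deterministic valid scheme for $v_\kappa$ guarantees performance $\rho$ whenever $\Lambda_c(1)\le nb$. Then*

$$\lim_{b\to0}\liminf_{n\to\infty}\frac{L^*(n,b)}{n\sqrt{2\kappa b}}=\lim_{b\to0}\limsup_{n\to\infty}\frac{L^*(n,b)}{n\sqrt{2\kappa b}}=1 .$$

The threshold does not depend on $\rho$: securing one percent of the optimal performance asymptotically costs as much as securing ninety-nine percent. It exceeds the parties' combined budgets $nb$ by the unbounded factor $\sqrt{2\kappa/b}$. Hence an outside subsidy cannot be avoided on these instances.

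## 5 Allocation Schemes without a Performance Target

The mediator may not know which performance is affordable. Nor can it raise the target step by step, because a better model is a better reward and can be affordable when a worse one is not. The level must therefore be computed from the reports, which gives the parties a new way to manipulate their rewards.

Let $h\triangleq L/(2n)$. For a premium rate $\mu>0$, define

$$\Phi(V)\triangleq\max_{T\subseteq N}\Big\{v(T)-\frac{C_V(T)}{\mu}\Big\},\qquad V^*\triangleq\max\{V\in[0,v(N)]:\Phi(V)\ge V-h\}. \tag{6}$$

For submodular $v$, we separate the choice of the level from the choice of the contributors. Start with $A=\emptyset$. Repeatedly find the party $j\notin A$ with the smallest *key* $c_j-\mu\Delta_v(j|A)$, breaking ties by index. Add it to $A$ if its key is at most $V^*$, and stop otherwise. Select the final set $A$ and pay threshold rewards.

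**Theorem 5.1.** *Let $v$ be monotone and submodular, let $L>0$, and set $\mu=L/(2v(N))$. The scheme above is deterministic and valid. On every cost profile it uses cash at most $L$ and achieves*

$$v(S)\ \ge\ \mathrm{OPT}_c\!\left(\frac{L^2}{4n\,v(N)}\right)-\frac L{2n}.$$

For other value functions, we select the first maximizer in $\Phi(V^*)$ under a fixed order, and again pay threshold rewards. Let $H_n\triangleq\sum_{j=1}^n1/j$.

**Theorem 5.2.** *Let $v$ be monotone with elasticity at most $\kappa$ above $0$, let $L>0$, and set $\mu=L/\big(2\kappa(1+H_n)v(N)\big)$. This scheme is deterministic and valid. On every cost profile it uses cash at most $L$ and achieves*

$$v(S)\ \ge\ \mathrm{OPT}_c\!\left(\frac{L^2}{4\kappa(1+H_n)\,n\,v(N)}\right)-\frac L{2n}.$$

Both proofs are in App. E. Evaluating $\Phi$ requires an optimization over coalitions, so we do not claim polynomial running time. By Theorem 4.1, the cash in Theorem 5.1 is asymptotically within a factor of $\sqrt2$ of optimal.

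## 6 Conclusion

When parties are paid with both money and the model, the worst-case cash needed for truthfulness scales as the geometric mean of the two rewards. For a given target we found its asymptotically exact value, $\sqrt{2\kappa nV\Lambda}$. For submodular values, Shapley-based offers come within a factor of $\sqrt2$ of it.

Three questions remain open:

- Is the factor $\sqrt2$ necessary for schemes that run in polynomial time or have no target?
- Can the logarithm in Theorem 5.2 be removed?
- How much can randomization save when $\kappa\ne1$?

## A A Brief Review of Threshold Rewards

A selection rule is *monotone* if a selected party remains selected when it lowers its report. For $i\in S$, let $\theta_i$ be the supremum of the reports at which $i$ is selected, with the other reports fixed. Suppose that $\theta_i$ is finite. Threshold rewards are

$$r_i=\min(\theta_i,v(S)),\qquad p_i=(\theta_i-v(S))^+\qquad\text{for }i\in S,$$

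and $r_i=p_i=0$ for $i\notin S$.

A selected party receives $\theta_i$ in total, and $\theta_i$ does not depend on its report. It is selected when it reports less than $\theta_i$, and not when it reports more. Hence a monotone rule with threshold rewards is valid [13].

**Lemma A.1.** *Let $F$ be a set function and let $f$ be nondecreasing. Select the first maximizer of $F(T)-\sum_{j\in T}f(c_j)$ in a fixed order. If the selected set $S$ contains $i$ when $i$ reports $z$, then $f(z)\le F(S)-F(S\setminus i)$. Moreover, the same set is selected at every lower report of $i$.*

*Proof.* The inequality compares $S$ with $S\setminus i$. Lowering the report adds the same nonnegative amount to the scores of all sets containing $i$, and leaves the other scores unchanged. So $S$ remains the first maximizer. ∎

## B Proof of Theorem 3.1

**Validity.** Apply Lemma A.1 with $F=G\circ\bar v$ and $f(z)=(z-V)^+$. The rule is monotone, and every report at which $i\in S$ is selected leads to the same set $S$. Therefore

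$$\theta_i\le V+G(\bar v(S))-G(\bar v(S\setminus i)). \tag{7}$$

The thresholds are finite, so the scheme is valid.

**Cash.** Suppose that $S\neq\emptyset$, and let $y\triangleq\bar v(S)$. The empty set has score $0$ and wins ties, so $S$ has positive score. Hence $G(y)>0$ and $y>V-h$.

We claim that

$$\sum_{i\in S}\big(y-\bar v(S\setminus i)\big)\le\kappa V. \tag{8}$$

If $v(S)\le V$, this follows directly from (1). If $v(S)>V$, then

$$y-\bar v(S\setminus i)=V\Big(1-\frac{v(S\setminus i)}V\Big)^+\le V\,\frac{v(S)-v(S\setminus i)}{v(S)},$$

and (1) again gives (8).

Since $h\le L/n$, the function $g$ is nonnegative and nondecreasing. Thus $G(y)-G(y')\le g(y)(y-y')$ for $y'\le y$. Combining this with (7) and $v(S)\ge y$,

$$p_i\le(V-y)+g(y)\big(y-\bar v(S\setminus i)\big).$$

Summing over $S$ and using (8),

$$\sum_ip_i\le n(V-y)+g(y)\,\kappa V=L .$$

**Performance.** Integration gives $G(V)=h(L-nh/2)/(\kappa V)$. A set attaining $\Lambda_c(V)$ has score $G(V)-\Lambda_c(V)$, which is positive by hypothesis. Hence $S\neq\emptyset$, and $v(S)>V-h$ as shown above. For $h=L/n$ we have $G(V)=L^2/(2\kappa nV)$, which gives the last statement. ∎

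## C Proof of Theorem 3.2

A party's offer does not depend on its report. Rejecting gives it utility $0$. Accepting gives it either $0$ or $r_i+p_i-c_i$. So accepting exactly when $c_i\le r_i+p_i$ is dominant and individually rational. Executed contracts are feasible because $v(A)\ge V-h$.

Each offer needs one new evaluation of $v$. The marginal contributions of the accepting parties telescope, so the cash is at most $nh+\mu\bar v(A)\le L$.

Let $A$ be the final set of accepting parties. The function $\bar v$ is monotone and submodular. A party $j$ that rejected therefore has $c_j>V+\mu\Delta_{\bar v}(j|A)$. For a set $T$ attaining $\Lambda_c(V)$,

$$V=\bar v(T)\le\bar v(A)+\sum_{j\in T\setminus A}\Delta_{\bar v}(j|A)\le\bar v(A)+\frac{\Lambda_c(V)}\mu .$$

If $L^2\ge4nV\Lambda_c(V)$, the last term is at most $h$, and the contracts are executed.

Now let $V=v(N)$, so that $\bar v=v$. The parties that accepted before $i$ form a subset of its predecessors. By submodularity, the marginal contribution in (3) is at least its marginal contribution to all its predecessors. The two are equal if all predecessors accepted. Averaging over orders gives (4).

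For Remark 3.4, a rejecting party has

$$c_j>\nu_j(V-h)+h+\mu\Delta_{\bar v}(j|A)\ge\nu_jV+\mu\Delta_{\bar v}(j|A).$$

The rest of the argument is unchanged. ∎

## D Proof of Theorem 4.1 and Corollary 4.2

### D.1 Deterministic Schemes

Suppose that such a scheme exists. Its cash bound $L$ satisfies $L\le nt$. Take $b$ small enough that $t\le\kappa$. Constants in $O(\cdot)$ depend only on $\kappa,\rho,\eta$. Note that $b=O(t^2)$.

Let $x_i\triangleq\mathbb 1_{i\in S}$. For fixed $e_{-i}$, let $\tau_i$ be the supremum of the values $e_i\in[0,t]$ at which $i$ is selected, with $\tau_i=0$ if there are none.

A selected party could imitate any other selected type, whose total reward covers its cost. By truthfulness, $r_i+p_i\ge1-b+\tau_i$ whenever $i\in S$. Write $z\triangleq|S|/n$. Since $r_i\le z^\kappa$,

$$L\ \ge\ \sum_i\tau_ix_i+nz(1-z^\kappa)-nzb. \tag{9}$$

**Almost everybody must be selected.** On an affordable profile, $z\ge\rho^{1/\kappa}$. Then (9) gives $1-z^\kappa\le b+t\rho^{-1/\kappa}=O(t)$, so $z=1-O(t)$. By the mean value theorem,

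$$z(1-z^\kappa)\ge(1-O(t))\,\kappa(1-z).$$

Define $Y_i\triangleq\tau_ix_i+\kappa(1-x_i)\in[0,\kappa]$. On every affordable profile, (9) now implies

$$L\ \ge\ (1-O(t))\sum_iY_i-nb. \tag{10}$$

**Every threshold is equally expensive.** Condition on $e_{-i}$, which determines $\tau_i$. We always have $Y_i\ge\tau_i$, and $Y_i=\kappa$ when $e_i>\tau_i$. By (5),

$$\mathbb E[Y_i\mid e_{-i}]\ge\tau_i\Big(1-\frac{t-\tau_i}\kappa\Big)+(t-\tau_i)\ge t-\frac{t^2}\kappa .$$

Let $\pi_n$ be the probability that the profile is not affordable. Multiply (10) by the indicator of affordability and take expectations:

$$\frac Ln\ \ge\ (1-O(t))\Big(t-\frac{t^2}\kappa-\kappa\pi_n\Big)-b .$$

For fixed $b$, we have $\pi_n\to0$ as $n\to\infty$. Hence $L/n\ge t(1-O(t))$ for large $n$. For small $b$ this exceeds $(1-\eta)\sqrt{2\kappa b}$, a contradiction. ∎

### D.2 Randomized Bayesian Schemes

Here $e_i=0$ with probability $1-t$, and $e_i$ has density $1$ on $(0,t]$. Conditional on $e_i=e$, let $x_i(e)$ be the probability that $i$ is selected, and let $R_i(e)$ be its expected total reward. Its interim utility is $U_i(e)=R_i(e)-(1-b+e)x_i(e)$.

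By incentive compatibility, $x_i$ is nonincreasing and $U_i(0)=U_i(t)+\int_0^tx_i$. By individual rationality, $U_i(t)\ge0$. Let

$$q_i\triangleq\Pr[i\in S]=(1-t)x_i(0)+\int_0^tx_i\ \le\ x_i(0).$$

Then

$$R_i(0)\ge(1-b)x_i(0)+\int_0^tx_i=q_i+(t-b)x_i(0)\ge(1+t-b)\,q_i .$$

Let $Z$ be the number of parties with $e_i=0$, and let $w\triangleq\mathbb E[v_1(S)]=\frac1n\sum_iq_i$. Count only the cash paid to these $Z$ parties, and use $r_i\le v_1(S)$:

$$L\ \ge\ (1-t)\sum_iR_i(0)-\mathbb E[Z\,v_1(S)]\ \ge\ (1-t)(1+t-b)\,nw-\mathbb E[Z\,v_1(S)].$$

Since $0\le v_1\le1$ and $Z$ is binomial with mean $(1-t)n$,

$$\mathbb E[Z\,v_1(S)]\le(1-t)nw+\mathbb E\big[(Z-\mathbb EZ)^+\big]\le(1-t)nw+\tfrac12\sqrt{nt}.$$

Therefore $L\ge(1-t)(t-b)\,nw-\frac12\sqrt{nt}$, which is the claim. ∎

### D.3 The Threshold

The lower bound in Corollary 4.2 is Theorem 4.1(a) with $\eta$ arbitrarily small.

For the upper bound, let $|S|=m\ge2$. The ratio of the left side of (1) to $v_\kappa(S)$ is

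$$m\big(1-(1-1/m)^\kappa\big)\le\frac{\kappa m}{m-1},$$

by Bernoulli's inequality. Sets of value above $\rho$ have $m\ge\rho^{1/\kappa}n$. So $v_\kappa$ has elasticity at most $\kappa+o(1)$ above $\rho$ as $n\to\infty$.

Apply Theorem 3.1 with $V=1$, $L=(1+\eta)n\sqrt{2\kappa b}$ and $h=L/n$. For small $b$ we have $1-h\ge\rho$, and for large $n$ the cash condition holds whenever $\Lambda_c(1)\le nb$. Let $\eta\to0$. ∎

## E Proofs of Theorems 5.1 and 5.2

Call $V\in[0,v(N)]$ *admissible* if $\Phi(V)\ge V-h$. The level $0$ is admissible and $\Phi$ is continuous, so $V^*$ exists. Both proofs use two facts.

First, $\Phi$ is nonincreasing in each reported cost. Hence so is $V^*$.

Second, if $C_{v(T)}(T)\le\mu h$, then $T$ shows that the level $v(T)$ is admissible. Hence

$$V^*\ge\mathrm{OPT}_c(\mu h). \tag{11}$$

In each theorem, $\mu h$ is the stated argument of $\mathrm{OPT}_c$. It therefore suffices to prove monotonicity, the bound $v(S)\ge V^*-h$, and the cash bound.

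### E.1 Submodular Value Functions

**Monotonicity.** Suppose that $i$ is added at step $k$, and that it lowers its report. The level $V^*$ does not decrease. The new run makes the original choices until it chooses $i$, which happens no later than step $k$. At each of these steps, the chosen key is at most the key chosen originally. So the run does not stop before $i$ is added.

**Performance.** At termination, every $j\notin S$ satisfies $c_j-\mu\Delta_v(j|S)>V^*$. For any $T$, monotonicity and submodularity give

$$v(T)\le v(S)+\sum_{j\in T\setminus S}\Delta_v(j|S)\le v(S)+\frac{C_{V^*}(T)}\mu .$$

Hence $v(S)\ge\Phi(V^*)\ge V^*-h$.

**Cash.** Let $P_i$ be the set of parties added before $i\in S$. Suppose that $i$ is still selected at a report $z\ge c_i$. Raising its key cannot make it be chosen earlier, so it is added to a set $P\supseteq P_i$. The new level is at most $V^*$, and thus

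$$z\le V^*+\mu\Delta_v(i|P)\le V^*+\mu\Delta_v(i|P_i).$$

It follows that $p_i\le h+\mu\Delta_v(i|P_i)$. The marginal contributions telescope, so

$$\sum_ip_i\le nh+\mu\,v(S)\le L .\qquad∎$$

### E.2 Monotone Value Functions

Write $m_i(T)\triangleq v(T)-v(T\setminus i)$. By (1), $\sum_{i\in T}m_i(T)\le\kappa\,v(N)$ for every $T$.

**Monotonicity.** Suppose that $i\in S$ lowers its report. If the level is unchanged, Lemma A.1 applies. If the level rises, every maximizer at the new level contains $i$, since otherwise that level would already have been admissible.

**Performance.** By the choice of $S$, we have $v(S)\ge\Phi(V^*)\ge V^*-h$.

**Cash.** For each $j\in S$, choose any report $z_j\ge c_j$ at which $j$ is selected when the others report truthfully. Let $V_j\le V^*$ be the resulting level.

Let $T_j$ be the first maximizer at level $V_j$ under the *true* costs. By Lemma A.1, it is also the set selected when $j$ reports $z_j$. With $\Phi$ evaluated at the true costs, define

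$$s_j\triangleq\Phi(V_j)-V_j+h\ge0,\qquad d_j\triangleq\frac{\big(z_j-\max(c_j,V^*)\big)^+}{\mu}.$$

We make three observations.

1. By Lemma A.1, $z_j\le V_j+\mu\,m_j(T_j)$. Hence $d_j\le m_j(T_j)$.
2. The report $z_j$ lowers the score of $T_j$ by $\big(\max(z_j,V_j)-\max(c_j,V_j)\big)/\mu$, which is at least $d_j$. Level $V_j$ remains admissible, so $d_j\le s_j$.
3. Suppose that $V_i<V_j$. Then level $V_j$ is not admissible when $i$ reports $z_i$. The score of $T_j\setminus i$ does not depend on the report of $i$, so it is below $V_j-h$. Under the true costs, $T_j$ has score $V_j-h+s_j$. Hence $i\in T_j$ and $m_i(T_j)>s_j$.

Order the members of $S$ by increasing $V_j$, breaking ties by decreasing $d_j$. Let $j$ be in position $k$, and let $i$ be in any of the first $k$ positions.

- If $V_i<V_j$, observations 2 and 3 give $m_i(T_j)\ge d_j$.
- If $V_i=V_j$, then $T_i=T_j$, and observation 1 gives $m_i(T_j)\ge d_i\ge d_j$.

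So $k$ members of $T_j$ each have a marginal contribution of at least $d_j$. Therefore $d_j\le\kappa\,v(N)/k$, and

$$\sum_{j\in S}d_j\le\kappa H_n\,v(N).$$

Lemma A.1 also gives $c_j\le V^*+\mu\,m_j(S)$. Consequently,

$$\sum_{j\in S}(z_j-V^*)^+\le\mu\sum_{j\in S}\big(m_j(S)+d_j\big)\le\mu\kappa(1+H_n)\,v(N)=\frac L2 .$$

Taking suprema over the reports $z_j$ shows that the thresholds are finite and that $\sum_{j\in S}(\theta_j-V^*)^+\le L/2$. Since $V^*-v(S)\le h$, the cash is at most $nh+L/2=L$. ∎
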